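# A short convergence proof for maximization with imperfect line searches under strict pseudoconcavity

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Haberman's convergence theorem for maximization algorithms with imperfect line searches. The objective function is continuously differentiable on an open convex subset of $R^p$, has a compact upper level set, and is strictly pseudoconcave above that level. The algorithm starts above that level, and its steps satisfy an angle condition and Haberman's line-search condition. The gain at each step is written as the value of one continuous function of two consecutive iterates, and this function is positive unless the first iterate is the maximizer. The proof needs no subsequences, limiting directions, or limits of difference quotients.

*Keywords:* strict pseudoconcavity, line search, global convergence, gradient ascent

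## Introduction

Many algorithms for maximizing a continuously differentiable real function $f$ on a nonempty open convex subset $O$ of $R^p$ produce iterates

$$\mathbf{y}_{t+1}=\mathbf{y}_t+\alpha_t\mathbf{s}_t,\qquad t\ge 0, \tag{1}$$

in $O$, where $\mathbf{s}_t$ is a direction and the multiplier $\alpha_t>0$ comes from an approximate line search. Haberman (n.d., Theorem 1) shows that the iterates converge to the maximizer if they start in a region of strict pseudoconcavity determined by a compact upper level set and if each step passes two tests. One test bounds the angle between the direction and the gradient. The other compares the gain in $f$ with the slope at the end of the step.

That theorem is proved here, under the same assumptions, from one observation. The gain $f(\mathbf{y}_{t+1})-f(\mathbf{y}_t)$ equals $\Phi(\mathbf{y}_t,\mathbf{y}_{t+1})$ for an explicit continuous function $\Phi$ that is positive whenever its first argument is not the maximizer. Because the total gain is finite, compactness allows only finitely many iterates outside any neighborhood of the maximizer.

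Section Strict Pseudoconcavity gives the assumptions on $f$, and section The General Algorithm contains the theorem and its complete proof. Section Directions, Line Searches, and Starting Points describes the scope of the theorem, and section Comparison of Proofs relates the argument to earlier ones. The use of a gain that is bounded away from 0 on compact sets is in the tradition of Zangwill (1969) and Polak (1971).

## Strict Pseudoconcavity

A prime denotes a transpose, $|\cdot|$ is the Euclidean norm, and $\mathbf{0}_p$ is the zero vector. Assume that, for some real $a$, the set $A=\{\mathbf{y}\in O: f(\mathbf{y})\ge a\}$ is compact and the set $A_0=\{\mathbf{y}\in O: f(\mathbf{y})>a\}$ is nonempty. Then $f$ attains its supremum at a point $\mathbf{x}$ of $A_0$.

Assume also strict pseudoconcavity (SPC) on $A_0$ (Ponstein, 1967): for distinct $\mathbf{y}$ in $O$ and $\mathbf{z}$ in $A_0$,

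$$f(\mathbf{y})\ge f(\mathbf{z})\quad\text{implies}\quad(\mathbf{y}-\mathbf{z})'\nabla f(\mathbf{z})>0. \tag{2}$$

The choice $\mathbf{y}=\mathbf{x}$ shows that $\nabla f$ vanishes at no point of $A_0$ other than $\mathbf{x}$. In particular, the maximizer is unique.

## The General Algorithm

Fix real numbers $\gamma_1>1$ and $0<\gamma_2<1$. For every $t\ge0$, the direction $\mathbf{s}_t$ is $\mathbf{0}_p$ exactly when $\nabla f(\mathbf{y}_t)=\mathbf{0}_p$, and it satisfies the angle condition

$$\mathbf{s}_t'\nabla f(\mathbf{y}_t)\ge\gamma_2|\mathbf{s}_t||\nabla f(\mathbf{y}_t)|. \tag{3}$$

The multiplier $\alpha_t>0$ satisfies the line-search condition

$$\Delta_t=f(\mathbf{y}_{t+1})-f(\mathbf{y}_t)\ge\gamma_1\alpha_t|\mathbf{s}_t'\nabla f(\mathbf{y}_{t+1})|, \tag{4}$$

for which Haberman (n.d.) refers to Haberman (1974) and Wolfe (1969, 1971). Both conditions are automatic if $\mathbf{s}_t=\mathbf{0}_p$.

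**Theorem 1** (Haberman). *Let $f$ satisfy the assumptions of section Strict Pseudoconcavity, let $\mathbf{y}_0$ be in $A_0$, and let the iterates in Equation 1 satisfy the requirements of this section. Then $\mathbf{y}_t$ converges to $\mathbf{x}$.*

*Proof.* By Equation 4, $\Delta_t\ge0$. Hence all iterates lie in the compact subset $K=\{\mathbf{y}\in A: f(\mathbf{y})\ge f(\mathbf{y}_0)\}$ of $A_0$, and $\sum_t\Delta_t\le f(\mathbf{x})-f(\mathbf{y}_0)$. Let $c=(\gamma_1-1)\gamma_2>0$, and define continuous functions on $K\times K$ by

$$\mathbf{r}(\mathbf{y},\mathbf{z})=\int_0^1\nabla f(\mathbf{y}+u(\mathbf{z}-\mathbf{y}))\,du-\gamma_1\nabla f(\mathbf{z})+(\gamma_1-1)\nabla f(\mathbf{y}), \tag{5}$$

$$\Phi(\mathbf{y},\mathbf{z})=\max\big\{\,f(\mathbf{z})-f(\mathbf{y}),\ \ (\mathbf{y}-\mathbf{z})'\nabla f(\mathbf{z}),\ \ c|\nabla f(\mathbf{y})|-|\mathbf{r}(\mathbf{y},\mathbf{z})|\,\big\}. \tag{6}$$

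The integral is defined because $O$ is convex.

First, $\Phi(\mathbf{y},\mathbf{z})>0$ whenever $\mathbf{y}\ne\mathbf{x}$. If $\mathbf{z}\ne\mathbf{y}$, Equation 2 says precisely that one of the first two entries is positive. If $\mathbf{z}=\mathbf{y}$, then $\mathbf{r}(\mathbf{y},\mathbf{z})=\mathbf{0}_p$, and the third entry is $c|\nabla f(\mathbf{y})|>0$.

Second, $\Phi(\mathbf{y}_t,\mathbf{y}_{t+1})=\Delta_t$. The first entry is $\Delta_t$, and the second is at most $\Delta_t$ by Equation 4. The fundamental theorem of calculus and Equations 3 and 4 give

$$\alpha_t\mathbf{s}_t'\mathbf{r}(\mathbf{y}_t,\mathbf{y}_{t+1})=\big[\Delta_t-\gamma_1\alpha_t\mathbf{s}_t'\nabla f(\mathbf{y}_{t+1})\big]+(\gamma_1-1)\alpha_t\mathbf{s}_t'\nabla f(\mathbf{y}_t)\ge c\,\alpha_t|\mathbf{s}_t||\nabla f(\mathbf{y}_t)|. \tag{7}$$

Since $\mathbf{s}_t=\mathbf{0}_p$ only if $\nabla f(\mathbf{y}_t)=\mathbf{0}_p$, the Cauchy-Schwarz inequality shows that the third entry is at most 0.

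Given $\epsilon>0$, the function $\Phi$ has a lower bound $\delta>0$ on the compact set of pairs $(\mathbf{y},\mathbf{z})$ in $K\times K$ with $|\mathbf{y}-\mathbf{x}|\ge\epsilon$. Therefore $|\mathbf{y}_t-\mathbf{x}|\ge\epsilon$ for at most $[f(\mathbf{x})-f(\mathbf{y}_0)]/\delta$ values of $t$. $\square$

The bound in the last line depends only on $f$, $\mathbf{y}_0$, $\gamma_1$, $\gamma_2$, and $\epsilon$. It thus holds simultaneously for all admissible choices of directions and multipliers.

## Directions, Line Searches, and Starting Points

The directions may depend in any way on earlier iterates. Theorem 1 therefore covers gradient ascent and the Newton-Raphson, approximate Newton-Raphson, and conjugate gradient directions of Haberman (n.d.), each of which reverts to the gradient when Equation 3 fails.

Any line search that returns a multiplier satisfying Equation 4 may be used. Such a multiplier exists if $\mathbf{y}_t$ is in $A_0$ and $\mathbf{s}_t\ne\mathbf{0}_p$. Indeed, by Equation 3, the maximum of $f$ over the points $\mathbf{y}_t+\alpha\mathbf{s}_t$ of $A$ with $\alpha\ge0$ occurs at a positive $\alpha$ and in the open set $A_0$. There the right side of Equation 4 is 0. Haberman's separate results on termination of a particular quadratic search and on limiting convergence rates are not considered here.

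The requirement that $\mathbf{y}_0$ be in $A_0$ is implicit in the original theorem, whose proof uses it to place limits of iterates in $A_0$. It cannot be dropped. The function $f(y)=\cos y$ on $O=(-\pi/2,3\pi/2)$ satisfies the assumptions with $a=1/2$, but iterates that start at $\pi$ remain there. Nor does the requirement lose any generality. A sequence that converges to $\mathbf{x}$ must enter the open set $A_0$, and Theorem 1 applies from the first index at which it does so.

## Comparison of Proofs

The closest earlier argument is that of Haberman (n.d.). After treating finite termination separately, it extracts a subsequence along which $\mathbf{y}_t$, $\mathbf{y}_{t+1}$, and $\mathbf{s}_t/|\mathbf{s}_t|$ all converge. A first passage to the limit in Equation 4 shows that the two limit points coincide. A second passage to the limit, made after division by the vanishing step length, shows that the common point is stationary. The conclusion is then transferred from subsequences to the whole sequence.

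Two ideas of that proof are retained here: SPC prevents a long step from having a negligible gain, and the inequality $\gamma_1>1$ prevents very short steps away from $\mathbf{x}$. The simplification comes from Equation 7, in which the step length cancels exactly at every iteration. What remains is an inequality between continuous functions of the two endpoints, with no direction or multiplier in it. Both ideas then become statements about the sign of $\Phi$ at a fixed pair of points. The termination case, the triple subsequence, the two passages to the limit, and the return to the whole sequence are all replaced by the fact that a positive continuous function on a compact set has a positive lower bound.

Control of short steps through the variation of the gradient is classical (Ortega & Rheinboldt, 1970, Chapter 14; Wolfe, 1969). In the scheme of Ortega and Rheinboldt, convergence of the gradients, of the steps, and of the iterates are established in separate stages, whereas the function $\Phi$ requires only one. The usual short proof by Zoutendijk's method (Nocedal & Wright, 2006, Theorem 3.2; see Zhang & Shum, 2026, for a formal verification) requires a Lipschitz gradient and the Wolfe conditions, neither of which is assumed in Theorem 1. The integral in Equation 5 is the mean value discrete gradient of numerical integration (McLachlan et al., 1999), which has also been used to construct optimization methods (Ehrhardt et al., 2018). No result from these works is needed in the proof above.

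## References

Ehrhardt, M. J., Riis, E. S., Ringholm, T., & Schönlieb, C.-B. (2018). *A geometric integration approach to smooth optimisation: Foundations of the discrete gradient method*. arXiv:1805.06444.

Haberman, S. J. (n.d.). *Maximization algorithms with imperfect line searches* [Manuscript]. Haberman Statistics.

Haberman, S. J. (1974). *The analysis of frequency data*. University of Chicago Press.

McLachlan, R. I., Quispel, G. R. W., & Robidoux, N. (1999). Geometric integration using discrete gradients. *Philosophical Transactions of the Royal Society of London, Ser. A*, *357*, 1021–1045.

Nocedal, J., & Wright, S. J. (2006). *Numerical optimization* (2nd ed.). Springer.

Ortega, J. M., & Rheinboldt, W. C. (1970). *Iterative solution of nonlinear equations in several variables*. Academic Press.

Polak, E. (1971). *Computational methods in optimization: A unified approach*. Academic Press.

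Ponstein, J. (1967). Seven kinds of convexity. *SIAM Review*, *9*, 115–119.

Wolfe, P. (1969). Convergence conditions for ascent methods. *SIAM Review*, *11*, 226–235.

Wolfe, P. (1971). Convergence conditions for ascent methods. II: Some corrections. *SIAM Review*, *13*, 185–188.

Zangwill, W. I. (1969). *Nonlinear programming: A unified approach*. Prentice-Hall.

Zhang, Y., & Shum, K. W. (2026). *Formalization of line search methods by Lean*. arXiv:2606.25412.
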